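# Mixing Times and Label Switching of Gibbs Samplers for Overfitted Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs sampling is the standard way to fit a Bayesian finite mixture, and it is notorious for staying in one of the symmetric modes of the posterior. In the usual overfitted setting, where the model has more components than the data require, the order of its mixing time in the sample size $n$ has not been known. We determine this order for both the conditional and the collapsed sampler. We allow any smooth, second-order identifiable kernel with a $d$-dimensional parameter and any Dirichlet parameter $\alpha$. First, one spare component makes mixing from warm starts polynomial, with every permutation of the labels included. Second, we prove a matching lower bound. With at least two true components, the number of sweeps is of order $n$ exactly when $d/2<\alpha<d/2+1$. It is $n\log n$ at the two endpoints and an explicit larger power of $n$ elsewhere. Third, if the labels are ignored, the order drops to $\sqrt n$ for $\alpha<d/2$ and is unchanged for $\alpha>d/2$.

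## 1 Introduction

Bayesian mixtures are usually fitted by resampling latent labels, either in alternation with the parameters [10] or after integrating the parameters out. The posterior is invariant under relabelling, so a sampler that has converged must visit all of its symmetric modes. Celeux, Hurn and Robert [8] observed that the usual samplers rarely do so, and concluded that most of them fail to converge.

The number of components is seldom known, and it is common to fit an upper bound. The statistical effect of this is well understood. Spare components empty out when $\alpha<d/2$ and merge with true ones when $\alpha>d/2$ [20]. The computational effect is less well understood, because the posterior is singular and has no Gaussian approximation. Ascolani, Manildo and Zanella [2] recently proved that the collapsed sampler has a diffusion limit on the scale of $n^2$ single-label updates, or $n$ sweeps, when its target is the *prior*. For overfitted posteriors they give heuristic arguments and simulations.

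This leaves three questions. (i) *Does the unmodified Gibbs sampler mix on an overfitted posterior in polynomial time, labels included?* (ii) *Is the order $n$ found for the prior still correct once data are present?* (iii) *What changes if only the partition of the data is of interest?* We answer them under regularity and identifiability conditions of the kind used in [20].

### 1.1 Contributions

(i) *Overfitting makes label switching polynomial.* Theorem 3.1 gives convergence on an explicit time scale $T_n$, with no separation condition on the true components. It covers every initial parameter whose average log-likelihood is within a small constant of the maximum (Corollary 3.2). When the data come from one Gaussian, it covers every initial labelling (Corollary 3.3).

(ii) *The scale $T_n$ is exact for every $\alpha$.* Theorem 4.1 matches the upper bound up to constants, logarithmic factors included. It reveals a computational threshold at $d/2+1$, in addition to the statistical threshold $d/2$.

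(iii) *Sparse priors separate the partition from the labels.* Theorem 5.1 gives the exact order for the unlabelled partition whenever $\alpha\ne d/2$.

### 1.2 Notations

We write $[K]=\{1,\dots,K\}$ and $\sigma=n^{-1/2}$. The indices $i$, $k$ and $j$ refer to true components, fitted components and observations. The empirical average is $\mathbb P_n$, and $\mathbb E_*$ is expectation under the true density. The symbols $\mathbb E$ and $\operatorname{Var}$ refer to the posterior, with the data fixed.

Positive constants $c,C$ may change from line to line. They depend on the model, the prior, the true density and a confidence level $\eta$, but not on $n$. We write $a\asymp b$ if $ca\le b\le Ca$.

## 2 Problem Setup: Overfitted Posteriors and Gibbs Samplers

This section specifies the model, the two samplers, and the quantities used to measure their convergence.

### 2.1 The Mixture Model and the Prior

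Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\{\varphi_\mu:\mu\in\Theta\}$ be positive probability densities. The data $X_1,\dots,X_n$ are i.i.d. from
$$f_*=\sum_{i=1}^{K_0}w_i\varphi_{\nu_i},$$
where $w_i>0$ and the $\nu_i$ are distinct interior points of $\Theta$.

We fit $f_\theta=\sum_{k=1}^K\pi_k\varphi_{\mu_k}$ with $K\ge K_0$. The parameter $\theta=(\pi_k,\mu_k)_{k\le K}$ ranges over $\Omega$, the product of the simplex and $\Theta^K$. Under the prior $\lambda$, the weights are Dirichlet$(\alpha,\dots,\alpha)$. Independently, the $\mu_k$ are i.i.d. with a positive $C^1$ density on $\Theta$. The joint posterior of $\theta$ and the labels $z\in[K]^n$ is
$$\Pi(d\theta,z)\propto\lambda(d\theta)\prod_{j=1}^n\pi_{z_j}\varphi_{\mu_{z_j}}(X_j).$$
We also write $\Pi$ for its marginals. The following assumptions hold throughout.

**Assumption 1 (Regularity).** The map $\mu\mapsto\varphi_\mu(x)$ is $C^3$ on a neighbourhood of $\Theta$, and $\mathbb E_*H^4<\infty$, where
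$$H(x)=\sup_{\mu,\mu'\in\Theta}\ \max_{|\gamma|\le3}\frac{|\partial_\mu^\gamma\varphi_\mu(x)|}{\varphi_{\mu'}(x)}.$$

**Assumption 2 (Second-order identifiability [9]).** As $\mu$ ranges over any finite subset of $\Theta$ and $\gamma$ over the multi-indices with $|\gamma|\le 2$, the functions $\partial^\gamma_\mu\varphi_\mu$ are linearly independent in $L^1$.

Both assumptions hold for Gaussians with known covariance in any dimension, and for Poisson kernels with $\Theta\subset(0,\infty)$. In these cases $H(x)\le Ce^{C|x|}$. Up to a common factor, the derivatives are linearly independent polynomials multiplied by distinct exponentials.

### 2.2 The Two Gibbs Samplers

Both samplers are Markov chains on $[K]^n$.

- The *conditional sampler* $P_{\rm C}$ draws $\theta\sim\Pi(\cdot\mid z)$ and then $z'\sim\Pi(\cdot\mid\theta)$.
- The *collapsed*, or *marginal*, *sampler* $P_{\rm M}$ picks $j$ uniformly and redraws $z_j$ from $\Pi(z_j\mid z_{-j})$.

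A *sweep* is one step of $P_{\rm C}$ or $n$ steps of $P_{\rm M}$. In every theorem, $P$ denotes either sweep kernel, $P_{\rm C}$ or $P_{\rm M}^n$. A final draw of $\theta$ given $z$ yields a sample of $(\theta,z)$ with the same total variation error as $z$.

### 2.3 Measures of Convergence

A law $Q$ on $[K]^n$ is *$M$-warm* if $Q\le M\Pi$. Let $t_{\rm mix}(\varepsilon)$ be the least $t$ such that $\|QP^t-\Pi\|_{\rm TV}\le\varepsilon$ for all $2$-warm $Q$. Define $t_{\rm part}(\varepsilon)$ in the same way, comparing only the laws of the unlabelled partition of $[n]$ induced by $z$.

Put $\beta=\alpha-d/2$ and
$$I(s)=\int_\sigma^1t^{s-1}\,dt,\qquad R_n=\begin{cases}I(1-\beta),&K_0\ge2,\\1,&K_0=1,\end{cases}\qquad T_n=n\,I(\beta)\,R_n.$$
The order of $T_n$ is as follows.

| Dirichlet parameter | $K_0\ge2$ | $K_0=1$ |
|---|---|---|
| $\alpha<d/2$ | $n^{1+d/4-\alpha/2}$ | $n^{1+d/4-\alpha/2}$ |
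| $\alpha=d/2$ | $n\log n$ | $n\log n$ |
| $d/2<\alpha<d/2+1$ | $n$ | $n$ |
| $\alpha=d/2+1$ | $n\log n$ | $n$ |
| $\alpha>d/2+1$ | $n^{1/2+\alpha/2-d/4}$ | $n$ |

**Convention.** Fix $\eta\in(0,1)$. Each result below holds for all sufficiently large $n$, on an event of probability at least $1-\eta$ over the data.

## 3 Polynomial Mixing Due to Spare Components

We first bound the convergence from warm starts and then turn to deterministic starts. All proofs are in Appendix B.

### 3.1 Convergence from Warm Starts

**Theorem 3.1 (Mixing with at least one spare component).** *Let $K>K_0$. For every $M\ge1$, every $M$-warm $Q$ and every $t\ge0$,*
$$\|QP^t-\Pi\|_{\rm TV}\le M\big(e^{-ct/T_n}+e^{-cn}\big).$$

The target here is the full labelled posterior. A chain started from the posterior restricted to one ordering of the components is $K!$-warm. It therefore spreads over all $K!$ orderings within $O(T_n)$ sweeps, without tempering or permutation moves.

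The following heuristic explains $T_n$. A spare component of weight $\pi\gg\sigma$ must stay within distance $\sqrt{\sigma/\pi}$ of a true component. Its weight thus has posterior density proportional to $\pi^{\alpha-1}\pi^{-d/2}=\pi^{\beta-1}$, and one sweep changes the weight with variance about $\pi/n$. At weight of order one it can take over a cluster and release the previous label. At weight of order $\sigma$ it can travel to another cluster. The round trip between these two levels takes $nI(\beta)I(1-\beta)$ sweeps.

### 3.2 Convergence from Deterministic Starts

Theorem 3.1 allows exponentially large $M$, which is enough for explicit initializations.

**Corollary 3.2 (Start from a point estimate).** *Let $K>K_0$ and $\varepsilon\in(0,1)$. For $\theta_0\in\Omega$, put*
$$\Delta=\max_\theta\sum_j\log f_\theta(X_j)-\sum_j\log f_{\theta_0}(X_j),$$
*and draw the initial labels from $\Pi(\cdot\mid\theta_0)$. If $\Delta+\log(1/\varepsilon)\le cn$, then the total variation error is at most $\varepsilon$ after $CT_n(\Delta+\log(n/\varepsilon))$ sweeps.*

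In particular, $O(T_n\log n)$ sweeps suffice from an approximate maximizer of the likelihood. For a mixture fitted to a single Gaussian, no condition on the start is needed.

**Corollary 3.3 (Arbitrary start for a single Gaussian).** *Let $\varphi_\mu=\mathcal N(\mu,I_d)$, $K_0=1$ and $K\ge2$. The spectral gap of $P$ is $\asymp1/T_n$. From every initial labelling, the total variation error is at most $\varepsilon$ after $CT_n(n+\log(1/\varepsilon))$ sweeps.*

## 4 Prior-Driven Bottlenecks in Label Switching

We now show that $T_n$ cannot be improved, and that the spare component is necessary.

**Theorem 4.1 (Matching lower bound).** *If $K>K_0$, there is a $2$-warm $Q$ such that*
$$\|QP^t-\Pi\|_{\rm TV}\ge c\,e^{-Ct/T_n}\qquad\text{for all }t\ge0.$$
*If $K=K_0\ge2$, the same holds with $e^{cn}$ in place of $T_n$.*

The second statement is the familiar obstruction to label switching, included for comparison. For $K>K_0$, Theorems 3.1 and 4.1 together give
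$$t_{\rm mix}(\varepsilon)\asymp T_n\log(1/\varepsilon)\qquad\text{for }e^{-cn}\le\varepsilon\le c.$$

One spare component therefore reduces an exponential mixing time to a polynomial one, and further spare components do not change the order. For $K_0\ge2$, the order of $n^2$ updates found for the prior in [2] is correct for the posterior precisely when $d/2<\alpha<d/2+1$. Below this window, a spare component rarely becomes heavy enough to take over a cluster. Above it, a spare component rarely becomes light enough to leave one.

## 5 Mixing of the Unlabelled Partition

Many summaries, such as the predictive density and co-clustering probabilities, do not depend on the labels [11]. For these, $t_{\rm part}$ is the relevant quantity.

**Theorem 5.1 (Mixing time of the partition).** *Let $K>K_0$. For every sufficiently small fixed $\varepsilon>0$, with constants that may also depend on $\varepsilon$,*
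$$t_{\rm part}(\varepsilon)\asymp\begin{cases}\sqrt n,&\alpha<d/2,\\ T_n,&\alpha>d/2.\end{cases}$$

Under a sparse prior the partition reaches equilibrium long before the labels switch. For $\alpha>d/2$, ignoring the labels gains only a constant factor. At $\alpha=d/2$ we claim only the upper bound that follows from Theorem 3.1.

## 6 Related Work

We discuss earlier work on samplers, then on overfitted posteriors, and finally the sources of our techniques.

### 6.1 Samplers for mixtures

The closest work is [2], discussed in the introduction. Diebolt and Robert [10] established convergence for fixed $n$. Ascolani and Zanella [3] obtain $O(1)$ sweeps from warm starts for hierarchical models that satisfy a Bernstein–von Mises theorem, which overfitted mixtures do not. Kamatani [12] studied the slowdown of the Gibbs sampler in a two-component mixture whose only unknown is the weight.

Tosh and Dasgupta [21] construct data sets on which the collapsed sampler is slow. Mou et al. [16] prove polynomial mixing for a different algorithm, with reflection moves, on power posteriors of symmetric two-component Gaussian mixtures. Van Havre et al. [23] combine overfitting with tempering of the prior to improve mixing in practice. We know of no earlier polynomial upper bound for $P_{\rm C}$ or $P_{\rm M}$ on an overfitted posterior with unknown weights and component parameters.

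### 6.2 Overfitted posteriors

The threshold $d/2$, and the volume computation behind it, are due to Rousseau and Mengersen [20]. Lemma B.2 is a version of that computation with two-sided density bounds. The compactness argument in Lemma B.1 goes back to Chen [9], and our loss $L$ is a smooth variant of the Voronoi losses of Manole and Ho [15].

### 6.3 Functional inequalities

The conditional-variance description of Gibbs samplers comes from [13]. Passing from an auxiliary variable to conditionally independent coordinates through a covariance bound follows the scheme of [5]. We also use weak Poincaré inequalities [19, 1], weighted Hardy inequalities [17], decomposition into overlapping sets [14], and the Lyapunov method [4]. Descent directions of a similar kind to the one in Lemma B.6 appear in the analysis of over-parameterized gradient EM [25]. Corollary 3.3 uses an identity from [24].

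## 7 Conclusion

We determined the order of the warm-start mixing time of the two standard Gibbs samplers on overfitted mixture posteriors. A spare component carries labels between clusters in polynomial time, and the Dirichlet parameter sets the exponent.

Our constants are not tracked in $d$, $K$ or $f_*$. Apart from Corollary 3.3, we do not treat starts with poor likelihood, where spurious local maxima may matter. Gaussian kernels with both mean and covariance unknown violate Assumption 2, and their exponents remain open.

## References

1. C. Andrieu, A. Lee, S. Power, A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 2022.
2. F. Ascolani, P. Manildo, G. Zanella. A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.
3. F. Ascolani, G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.*, 2024.
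4. D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.
5. R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
6. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
7. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
8. G. Celeux, M. Hurn, C. P. Robert. Computational and inferential difficulties with mixture posterior distributions. *JASA*, 2000.
9. J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 1995.
10. J. Diebolt, C. P. Robert. Estimation of finite mixture distributions through Bayesian sampling. *JRSS B*, 1994.
11. J. Geweke. Interpretation and inference in mixture models: simple MCMC works. *Comput. Statist. Data Anal.*, 2007.
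12. K. Kamatani. Local weak consistency of Markov chain Monte Carlo methods with application to mixture model. *Bull. Inform. Cybernet.*, 2013.
13. J. S. Liu, W. H. Wong, A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 1994.
14. N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*, 2002.
15. T. Manole, N. Ho. Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*, 2022.
16. W. Mou, N. Ho, M. J. Wainwright, P. L. Bartlett, M. I. Jordan. Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.
17. B. Muckenhoupt. Hardy's inequality with weights. *Studia Math.*, 1972.
18. L. E. Payne, H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.*, 1960.
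19. M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.
20. J. Rousseau, K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *JRSS B*, 2011.
21. C. Tosh, S. Dasgupta. Lower bounds for the Gibbs sampler over mixtures of Gaussians. *ICML*, 2014.
22. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.
23. Z. van Havre, N. White, J. Rousseau, K. Mengersen. Overfitting Bayesian mixture models with an unknown number of components. *PLoS ONE*, 2015.
24. W. Xu, M. Fazel, S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*, 2024.
25. M. Zhou, W. Xu, M. Fazel, S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.

**Roadmap.** Appendix A collects standard inequalities and converts bounds on Dirichlet forms into mixing bounds. Appendix B.1 describes the posterior in suitable coordinates. Appendices B.2, B.3 and B.4 prove the results of Sections 3, 4 and 5.

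## A Mathematical Background

### A.1 Standard Inequalities

**Efron–Stein and Bernstein [7].** A function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid z_{-j})$. A sum $Y$ of independent Bernoulli variables satisfies $\Pr(|Y-\mathbb EY|>t)\le2\exp(-t^2/(2\mathbb EY+2t))$.

**Poincaré inequalities [6, 18].** The uniform law on a convex body of diameter $r$ satisfies $\operatorname{Var}g\le r^2\,\mathbb E|\nabla g|^2$. The Beta$(\alpha,1)$ law satisfies $\operatorname{Var}g\le(\alpha+1)^{-1}\mathbb E[t(1-t)g'(t)^2]$. A product measure satisfies a Poincaré inequality for the sum of the energies, with the largest of the constants.

**Parametric classes [22, Example 19.7 and Corollary 19.35].** Let a class of functions be indexed by a bounded Euclidean set. Suppose it is Lipschitz in the index, with square-integrable Lipschitz coefficient and envelope. Then the supremum of $|\mathbb P_nh-\mathbb E_*h|$ over the class has expectation $O(\sigma)$.

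### A.2 Dirichlet Forms and Mixing

Both samplers are reversible and positive semidefinite. Their Dirichlet forms $\langle f,(\mathrm{Id}-P_{\rm C})f\rangle_\Pi$ and $\langle f,(\mathrm{Id}-P_{\rm M})f\rangle_\Pi$ are
$$\mathcal E_{\rm C}(f)=\mathbb E\operatorname{Var}(f\mid\theta),\qquad \mathcal E_{\rm M}(f)=\frac1n\sum_j\mathbb E\operatorname{Var}(f\mid z_{-j}).$$
The labels are independent given $\theta$, and conditioning reduces expected variance. Efron–Stein therefore gives
$$\mathcal E_{\rm C}(f)\le\sum_j\mathbb E\operatorname{Var}(f\mid z_{-j},\theta)\le n\,\mathcal E_{\rm M}(f).\tag{1}$$
It thus suffices to prove Poincaré inequalities for $\mathcal E_{\rm C}$ and to construct slow functions for $\mathcal E_{\rm M}$.

**Lemma A.1.** *Let $\mathsf P$ be a $\Pi$-reversible, positive semidefinite kernel with Dirichlet form $\mathcal E$.*

*(a) Suppose that $\operatorname{Var}f\le T\mathcal E(f)+b\|f\|_\infty^2$, with $T\ge1$, on a class of functions preserved by $\mathsf P$. If $Q$ is $M$-warm and its density is in the class, then $\|Q\mathsf P^t-\Pi\|_{\rm TV}\le M(e^{-t/(2T)}+\sqrt b)$.*

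*(b) Suppose that $\mathbb Ef=0$, $|f|\le1$, $\operatorname{Var}f=v>0$ and $\mathcal E(f)\le v/2$. Then $Q=(1+f)\Pi$ is $2$-warm, and $2\|Q\mathsf P^t-\Pi\|_{\rm TV}\ge Q\mathsf P^tf\ge v\,e^{-2t\mathcal E(f)/v}$.*

*Proof.* (a) Let $f_t\le M$ be the density at time $t$, and let $v_t$ be its variance. Since $\mathsf P^2\preceq\mathsf P$,
$$v_{t+1}\le v_t-\mathcal E(f_t)\le v_t-(v_t-bM^2)/T.$$
Hence $v_t\le M^2(e^{-t/T}+b)$. The total variation distance is at most $\sqrt{v_t}$.

(b) Jensen's inequality for the spectral measure of $f$ gives $Q\mathsf P^tf=\langle f,\mathsf P^tf\rangle_\Pi\ge v(1-\mathcal E(f)/v)^t$. ∎

## B Proofs of Theorems

### B.1 Geometry of the Posterior

**The data event.** Fix a measurable set $E$ and put $\tau(\mu)=\int_E\varphi_\mu$, which is continuous in $\mu$. If $K_0\ge2$, choose $E$ so that $\tau(\nu_1)>\tau(\nu_2)$.

For a mixture $\tilde f$ with at most $K+K_0$ components, let $e_{\tilde f}(\mu)=(\mathbb P_n-\mathbb E_*)(\varphi_\mu/\tilde f)$. For $|\gamma|\le2$, the functions $\partial^\gamma\varphi_\mu/\tilde f$ are bounded by $H$ and are $CH^2$-Lipschitz in all parameters. By Appendix A.1 and Markov's inequality, with probability at least $1-\eta$,
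$$\mathbb P_nH^3\le C,\qquad\sup_{\tilde f}\|e_{\tilde f}\|_{C^2}\le C\sigma,\qquad\sup_{\tilde f,\mu}\big|(\mathbb P_n-\mathbb E_*)(\mathbf 1_E\varphi_\mu/\tilde f)\big|\le C\sigma.\tag{2}$$
From now on the data satisfy (2).

**The loss.** Choose $r_0>0$ so that the closed balls $B(\nu_i,2r_0)$ are disjoint and interior to $\Theta$. Let $(\chi_i)$ be a smooth partition of unity with $\chi_i=1$ on $B(\nu_i,2r_0)$. Define
$$\rho(\mu)=\min\{1,\ \min_i|\mu-\nu_i|/r_0\},$$
$$\xi_i^0=\sum_k\pi_k\chi_i(\mu_k)-w_i,\qquad\xi_i^1=\sum_k\pi_k\chi_i(\mu_k)(\mu_k-\nu_i).$$
Since $\sum_i\xi^0_i=0$, the vector $\xi$ lies in a space of dimension $d_0=K_0(d+1)-1$. Put
$$L(\theta)=\max\{|\xi|,\ \max_k\pi_k\rho(\mu_k)^2\},\qquad U(\theta)=\sum_j\log\frac{f_*(X_j)}{f_\theta(X_j)}.$$
Then $\Pi(d\theta)=Z^{-1}e^{-U}\lambda(d\theta)$, where $Z=\int e^{-U}d\lambda$.

Let $G=\sum_k\pi_k\delta_{\mu_k}$ and $\Lambda F=\int F\,dG-\sum_iw_iF(\nu_i)$. Taylor's formula gives
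$$F(\mu)=\sum_i\chi_i(\mu)\big[F(\nu_i)+\nabla F(\nu_i)\cdot(\mu-\nu_i)\big]+O(\|F\|_{C^2}\rho(\mu)^2).$$
We also have its first-order analogue, and $\pi_k\rho(\mu_k)\le\sqrt L$. Hence
$$|\Lambda F|\le C\|F\|_{C^2}L,\qquad|\Lambda F|\le C\|F\|_{C^1}\sqrt L.\tag{3}$$
Taking $F(\mu)=\varphi_\mu(x)$ gives
$$|f_\theta-f_*|\le CLH\min(f_\theta,f_*).\tag{4}$$

**Lemma B.1.** *On $\Omega$, we have $\int(f_\theta-f_*)^2/f_\theta\asymp L^2$ and $cnL^2-C\le U\le CnL^2+C$.*

*Proof.* We first show that $\|f_\theta-f_*\|_1\ge cL$. Otherwise there is a sequence along which $\|f_\theta-f_*\|_1/L\to0$ and every $\mu_k$ converges. Let $J_i$ be the set of $k$ with $\mu_k\to\nu_i$, and let $J_0$ contain the other indices. The quantities
$$\pi_k\ \ (k\in J_0),\qquad\sum_{J_i}\pi_k-w_i,\qquad\sum_{J_i}\pi_k(\mu_k-\nu_i),\qquad\sum_{J_i}\pi_k(\mu_k-\nu_i)^{\otimes2}$$
are $O(L)$. After division by $L$, they converge along a subsequence.

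By Taylor's formula, $(f_\theta-f_*)/L$ converges pointwise to the corresponding combination of kernels and their first two derivatives. Fatou's lemma shows that this combination vanishes almost everywhere. The coefficients from $J_0$ are nonnegative and cannot cancel one another. Assumption 2 therefore makes all the displayed quantities $o(L)$. This gives $L=o(L)$, a contradiction.

Pinsker's inequality and (4) now yield
$$cL^2\le{\rm KL}(f_*\|f_\theta)\le\int(f_\theta-f_*)^2/f_\theta\le CL^2.$$
With $\tilde f_s=(1-s)f_*+sf_\theta$, we have $U/n={\rm KL}(f_*\|f_\theta)-\int_0^1\Lambda e_{\tilde f_s}\,ds$. The integral is $O(\sigma L)$ by (2) and (3), which proves the bounds on $U$. ∎

**Coordinates.** Let $m=K-K_0$ and $p=\min_iw_i/(4K)$. For an injection $\iota:[K_0]\to[K]$, put
$$\Omega_\iota=\{\theta:\ \pi_{\iota(i)}\ge p\text{ and }|\mu_{\iota(i)}-\nu_i|\le r_0\text{ for all }i\}.$$
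We call the components $\iota(i)$ *leaders* and the other $m$ components *spares*.

These sets cover $\{L<p\}$. Indeed, if $L<p$, then for each $i$ some $k$ has $\pi_k\chi_i(\mu_k)\ge p$. This forces $\rho(\mu_k)<1$, and hence $|\mu_k-\nu_i|\le r_0$.

On $\Omega_\iota$ we use $\xi$ and the spare pairs $(\pi_k,\mu_k)$ as coordinates. The leaders are recovered from
$$\pi_{\iota(i)}=w_i+\xi_i^0-\sum_{\rm spares}\pi_k\chi_i(\mu_k),\qquad\mu_{\iota(i)}=\nu_i+\frac{\xi_i^1-\sum_{\rm spares}\pi_k\chi_i(\mu_k)(\mu_k-\nu_i)}{\pi_{\iota(i)}}.\tag{5}$$
This map is triangular, with Jacobian proportional to $\prod_i\pi_{\iota(i)}^{-d}\asymp1$. Thus on $\Omega_\iota$ the prior is comparable to the *reference measure* $d\xi\otimes\omega^{\otimes m}$, where $\omega=\pi^{\alpha-1}d\pi\,d\mu$.

For $a=A\sigma$, with $A>0$ fixed, we define three sets.

- The *chart* $\mathcal C_\iota(a)$ consists of the points (5) with $|\xi|\le a$, with $\pi_k\rho(\mu_k)^2\le a$ for all spares, and with all leader weights at least $p$.
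- The *spare domain* is $\mathcal S_a=\{(\pi,\mu):0<\pi\le p,\ \pi\rho(\mu)^2\le a\}$.
- The *core* $\mathcal C^\circ_\iota(a)$ is the coordinate product $\{|\xi|\le a\}\times\mathcal S_a^m$. It lies in the chart because $Kp\le w_i/4$.

Since $|\chi_i(\mu)(\mu-\nu_i)|\le C\rho(\mu)$, formula (5) gives $|\mu_{\iota(i)}-\nu_i|\le C\sqrt a$ on the chart. Hence, for a constant $C_1\ge1$ independent of $A$,
$$\Omega_\iota\cap\{L\le a\}\subset\mathcal C_\iota(a)\subset\Omega_\iota\cap\{L\le C_1a\}.\tag{6}$$

**Lemma B.2.** *Put $W=\sigma^{d/2}I(\beta)$ and $Z_0=\sigma^{d_0}W^m$. Take densities with respect to the reference measure.*

*(a) On $\Omega_\iota$, the posterior density is at most*
$$CZ_0^{-1}\exp\Big(-\frac c\sigma|\xi|-\frac c\sigma\sum_{\rm spares}\pi_k\rho(\mu_k)^2\Big).$$

*(b) On $\mathcal C_\iota(a)$, the posterior density is $\asymp Z_0^{-1}$. Also $\omega(\mathcal S_a)\asymp W$ and $\Pi(\mathcal C^\circ_\iota(a))\ge c$. These constants depend on $A$.*

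*(c) For each fixed $\delta>0$, we have $\Pi(L\ge\delta)\le e^{-cn}$, with $c$ depending on $\delta$.*

*Proof.* For fixed $\pi$, the set $\{\mu:\pi\rho(\mu)^2\le a\}$ has volume $\asymp\min\{1,(\sigma/\pi)^{d/2}\}$. Similarly,
$$\int_\Theta e^{-c\pi\rho(\mu)^2/\sigma}d\mu\le C\min\{1,(\sigma/\pi)^{d/2}\}.\tag{7}$$
The integral of this minimum against $\pi^{\alpha-1}d\pi$, over $(0,p]$ or over $(0,1]$, is $\asymp W$.

By (6) and Lemma B.1, $e^{-U}\asymp1$ on a chart. Integrating over a core with $A=1$ gives $Z\ge cZ_0\ge n^{-C}$. Together with Lemma B.1, this proves (c). It also proves (a), because $nL^2\ge L/\sigma-1$.

The same bound on $e^{-U}$ and (7) give $\int_{\Omega_\iota}e^{-U}d\lambda\le CZ_0$. The set $\{L\ge p\}$ contributes at most $Ce^{-cn}$ to $Z$. Thus $Z\asymp Z_0$, and (b) follows. ∎

### B.2 Proofs of Theorems in Section 3

Give tangent vectors to $\Omega$ the norm
$$\|\dot\theta\|_\theta^2=\sum_k\big(\dot\pi_k^2/\pi_k+\pi_k|\dot\mu_k|^2\big).$$
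For $g\in C^1(\Omega)$, let $\|dg\|_\theta$ be the dual norm of its differential, and put $\mathcal D(g)=\int\|dg\|_\theta^2\,d\Pi$. The first lemma reduces the problem to a Poincaré inequality for $\mathcal D$.

**Lemma B.3 (From labels to parameters).** *If $g(\theta)=\mathbb E[f(z)\mid\theta]$, then $\mathcal D(g)\le Cn\,\mathcal E_{\rm C}(f)$.*

*Proof.* The derivative of $g$ along $\dot\theta$ is $\operatorname{Cov}\big(f,\sum_js_j(z_j)\mid\theta\big)$, where
$$s_j(k)=\dot\pi_k/\pi_k+\dot\mu_k\cdot\nabla_\mu\log\varphi_{\mu_k}(X_j).$$
Given $\theta$, the labels are independent and $\Pi(z_j=k\mid\theta)\le\pi_kH(X_j)$. So the conditional variance of $\sum_js_j(z_j)$ is at most $C\|\dot\theta\|_\theta^2\sum_jH(X_j)^3$. Cauchy–Schwarz and (2) give $\|dg\|_\theta^2\le Cn\operatorname{Var}(f\mid\theta)$. Integrating proves the claim. ∎

**Lemma B.4 (One spare component).** *Let $\Gamma(g)=\pi(\partial_\pi g)^2+|\nabla_\mu g|^2/\pi$. Then*
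$$\inf_{b\in\mathbb R}\int_{\mathcal S_a}(g-b)^2d\omega\le CR_n\int_{\mathcal S_a}\Gamma(g)\,d\omega.$$

*Proof.* The domain $\mathcal S_a$ is the union of the hub $\mathcal H=(0,a]\times\Theta$ and the tubes
$$\mathcal T_i=\{(\pi,\nu_i+\sqrt{a/\pi}\,y):\ a/2\le\pi\le p,\ |y|\le r_0\}.$$
On the hub, $\omega$ is proportional to the product of a rescaled Beta law and a uniform law, and $|\nabla_\mu g|^2\le a\Gamma(g)$. Writing $g_{\mathcal H}$ for the mean of $g$ on the hub, Appendix A.1 gives
$$\int_{\mathcal H}(g-g_{\mathcal H})^2d\omega\le Ca\int_{\mathcal H}\Gamma(g)\,d\omega.\tag{8}$$

On a tube, let $\tilde g(\pi,y)=g(\pi,\nu_i+\sqrt{a/\pi}\,y)$. Then $d\omega=a^{d/2}\pi^{\beta-1}d\pi\,dy$, and the chain rule gives
$$\pi(\partial_\pi\tilde g)^2+|\nabla_y\tilde g|^2\le C\Gamma(g).\tag{9}$$
Normalize so that $g_{\mathcal H}=0$. For $a/2\le t\le a\le\pi\le p$, Cauchy–Schwarz gives
$$\tilde g(\pi,y)^2\le2\tilde g(t,y)^2+2\int_{a/2}^\pi s^{-\beta}ds\int_{a/2}^ps^\beta(\partial_\pi\tilde g(s,y))^2ds.$$
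Average over $t$ with weight $t^{\beta-1}$, and integrate over $(\pi,y)$ against $\omega$. By (8) and (9),
$$\int_{\mathcal T_i\setminus\mathcal H}g^2d\omega\le C\Big(a^{1-\beta}\int_a^p\pi^{\beta-1}d\pi+J\Big)\int_{\mathcal S_a}\Gamma(g)\,d\omega,\qquad J=\int_a^p\pi^{\beta-1}\int_{a/2}^\pi s^{-\beta}ds\,d\pi.$$
The first term in the bracket is at most $CJ$, because $\int_{a/2}^as^{-\beta}ds\asymp a^{1-\beta}$. If $\beta<1$, then $J\le1/(1-\beta)$. If $\beta\ge1$, then $J\le CI(1-\beta)$. This proves the lemma unless $K_0=1$ and $\beta\ge1$.

In that case there is a single tube. Compare $\tilde g(\pi,y)$ with $\tilde g(p,y)$ by the same use of Cauchy–Schwarz. Since
$$\int_0^p\pi^{\beta-1}\int_\pi^ps^{-\beta}ds\,d\pi=p/\beta,$$
the $\pi$ factor of the tube has a bounded Poincaré constant. By tensorization and (9), so does the tube.

Now normalize $g$ to have mean zero on the tube. Then
$$g_{\mathcal H}^2\,\omega(\mathcal H\cap\mathcal T_1)\le2\int_{\mathcal T_1}g^2d\omega+2\int_{\mathcal H}(g-g_{\mathcal H})^2d\omega\le C\int_{\mathcal S_a}\Gamma(g)\,d\omega.$$
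Since $\omega(\mathcal H\cap\mathcal T_1)\ge c\,\omega(\mathcal H)$, inequality (8) finishes the proof. ∎

**Lemma B.5 (The bulk of the posterior).** *Let $K>K_0$ and fix $A>0$. For each $g\in C^1(\Omega)$ there is a number $\bar g$, with $|\bar g|\le\|g\|_\infty$, such that*
$$\int_{L\le A\sigma}(g-\bar g)^2d\Pi\le CI(\beta)R_n\,\mathcal D(g).$$

*Proof.* *Step 1: one core.* Differentiating (5) shows that the velocities of the leaders are bounded by $C\big(|\dot\xi|+\sum_{\rm spares}(|\dot\pi_k|+\pi_k|\dot\mu_k|)\big)$. Hence, on a chart,
$$\|\dot\theta\|_\theta^2\le C\Big(|\dot\xi|^2+\sum_{\rm spares}(\dot\pi_k^2/\pi_k+\pi_k|\dot\mu_k|^2)\Big).$$
By duality, $|\nabla_\xi g|^2+\sum_{\rm spares}\Gamma_k(g)\le C\|dg\|_\theta^2$, where $\Gamma_k$ acts on the $k$th spare pair. Let $\bar g_\iota$ be the mean of $g$ on the core under the reference measure. Tensorization, Lemma B.4 and Lemma B.2(b) give
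$$\int_{\mathcal C_\iota^\circ(a)}(g-\bar g_\iota)^2d\Pi\le CR_n\mathcal D(g).$$

*Step 2: one chart.* For $s\in[p,1]$, let $S_s$ multiply all spare weights by $s$, keeping $\xi$ and the spare locations fixed. Leader weights can only increase, so $S_s$ maps the chart into itself. Moreover, $S_p$ maps the chart into the core.

The map $S_s$ scales the reference measure by $s^{\alpha m}\asymp1$, and the path $s\mapsto S_s\theta$ has bounded speed in $\|\cdot\|_\theta$. Integrating along this path gives $\int_{\mathcal C_\iota(a)}(g-g\circ S_p)^2d\Pi\le C\mathcal D(g)$. With Step 1, this yields
$$\int_{\mathcal C_\iota(a)}(g-\bar g_\iota)^2d\Pi\le CR_n\mathcal D(g).\tag{10}$$

*Step 3: changing a leader.* Suppose that $\iota'$ differs from $\iota$ only at $i$, so that $l=\iota'(i)$ is a spare for $\iota$. Put $a'=a/C_1$. In the coordinates of $\iota$, define $O$ by
$$|\xi|\le a',\qquad\pi_l\in[p,2p],\qquad|\mu_l-\nu_i|\le r_0\sqrt{a'},$$
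with all other spares in $\mathcal S_{a'}$.

On $O$ the leader weights are at least $p$. So $O\subset\mathcal C_\iota(a')$, and $L\le a$ on $O$ by (6). Also $O\subset\Omega_{\iota'}$, so (6) gives $O\subset\mathcal C_\iota(a)\cap\mathcal C_{\iota'}(a)$. By Lemma B.2(b),
$$\Pi(O)\ge c\,\sigma^{d/2}/W=c/I(\beta).$$
Applying (10) to both charts gives $(\bar g_\iota-\bar g_{\iota'})^2\le CI(\beta)R_n\mathcal D(g)$.

*Step 4: all charts.* Since $K>K_0$, any two injections are joined by at most $2K_0$ such changes. Indeed, we can set the values one at a time, first moving any index that occupies the required label to a free label. The charts cover $\{L\le a\}$, so the lemma holds with $\bar g$ equal to any $\bar g_\iota$. ∎

**Lemma B.6 (The tails of the posterior).** *There are constants $A,\delta>0$ such that, for every $g\in C^1(\Omega)$,*
$$\int g^2d\Pi\le C\int_{L\le A\sigma}g^2d\Pi+C\mathcal D(g)+C\int_{L\ge\delta/2}g^2d\Pi.$$

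*Proof.* We construct a vector field along which the error in the mixing measure grows approximately in proportion to itself.

*Step 1: the field.* Fix $s\in(0,r_0)$. Let $\zeta_i$ be smooth, with values in $[0,1]$, equal to $1$ near $\nu_i$ and supported in $B(\nu_i,s)$. Put $\zeta_0=1-\sum_i\zeta_i$ and
$$u_i=\frac{\Lambda\zeta_i}{w_i},\qquad v_i=\frac1{w_i}\int\zeta_i(\mu)(\mu-\nu_i)\,dG.$$
Both are $O_s(L)$ by (3), where the subscript marks dependence on $s$. Define
$$\mathsf r=\zeta_0+\sum_iu_i\zeta_i,\qquad\mathsf b(\mu)=\frac12\sum_i\zeta_i(\mu)(\mu-\nu_i+v_i).$$
The average $\bar{\mathsf r}=\int\mathsf r\,dG$ equals $\sum_iw_iu_i^2=O_s(L^2)$. Let $V$ be the smooth vector field
$$\dot\pi_k=\pi_k(\mathsf r(\mu_k)-\bar{\mathsf r}),\qquad\dot\mu_k=\mathsf b(\mu_k).$$
It satisfies $\sum_k\dot\pi_k=0$ and $\|V\|_\theta\le C_s$.

For a fixed function $F$, the derivative of $\int F\,dG$ along $V$ is
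$$\dot\Lambda F=\int\big[(\mathsf r-\bar{\mathsf r})F+\mathsf b\cdot\nabla F\big]dG.$$
We compare it with
$$\Lambda F=\int\zeta_0F\,dG+\sum_i\Big[\int\zeta_i\,(F-F(\nu_i))\,dG+w_iu_iF(\nu_i)\Big].$$
By (3), $\int\zeta_iF\,dG$ and $\int\zeta_i\nabla F\,dG$ equal $w_iF(\nu_i)$ and $w_i\nabla F(\nu_i)$ up to $O_s(\|F\|_{C^2}\sqrt L)$. Substitute these into the terms of $\dot\Lambda F$ that contain $u_i$ and $v_i$. This gives
$$\dot\Lambda F-\Lambda F=\sum_i\int\zeta_i\Big[\frac{\nabla F(\mu)+\nabla F(\nu_i)}2\cdot(\mu-\nu_i)-F(\mu)+F(\nu_i)\Big]dG+O_s(\|F\|_{C^2}L^{3/2}).$$
The bracket is the error of the trapezoidal rule. It is bounded by $C\|F\|_{C^3}|\mu-\nu_i|^3$, and also by $C\|F\|_{C^2}|\mu-\nu_i|^2$. Therefore
$$|\dot\Lambda F-\Lambda F|\le(Cs+C_s\sqrt L)\,L\,\|F\|_{C^3},\qquad|\dot\Lambda F|\le C_sL\|F\|_{C^2},\tag{11}$$
where $C$ does not depend on $s$.

*Step 2: growth of $U$.* At a given $\theta$, take $F(\mu)=\int\varphi_\mu(f_*-f_\theta)/f_\theta$. Then $\mathbb P_n(\varphi_\mu/f_\theta)=1+F(\mu)+e_{f_\theta}(\mu)$. Since $\dot\Lambda1=0$,
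$$VU=-n\,\dot\Lambda(F+e_{f_\theta}).$$
By (4), $\|F\|_{C^3}\le CL$. By Lemma B.1, $-\Lambda F=\int(f_\theta-f_*)^2/f_\theta\ge cL^2$. Hence (2) and (11) give
$$VU/n\ge(c-Cs-C_s\sqrt L)L^2-C_s\sigma L.$$
Choose $s$ small and then $\delta$ small. We obtain
$$VU\ge cnL^2-C\qquad\text{on }\{L\le\delta\}.\tag{12}$$

*Step 3: integration by parts.* Each $\dot\pi_k/\pi_k$ is smooth, so $V$ has bounded divergence with respect to $\lambda$. There is no boundary flux: $\dot\mu_k$ vanishes near $\partial\Theta$, and the flux through $\{\pi_k=t\}$ is $O(t^\alpha)$ as $t\to0$. Thus
$$\int V\Psi\,d\lambda\ge-C\int\Psi\,d\lambda$$
for every Lipschitz $\Psi\ge0$. Taking $\Psi=q^2e^{-U}$, with $q$ Lipschitz, gives
$$\int q^2\,VU\,d\Pi\le C\int q^2d\Pi+\int(Vq)^2d\Pi.\tag{13}$$

Let $q=\vartheta(L)g$, where $\vartheta$ is a Lipschitz cutoff equal to $1$ on $[0,\delta/2]$ and to $0$ on $[\delta,\infty)$. By (12) and (13),
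$$\int(cnL^2-C)\,q^2d\Pi\le C\mathcal D(g)+C\int_{L\ge\delta/2}g^2d\Pi.$$
Choose $A$ so that the factor $cnL^2-C$ is at least $1$ when $L>A\sigma$. This factor is at least $-C$ everywhere, and $q=g$ on $\{L\le\delta/2\}$. The lemma follows. ∎

**Proof of Theorem 3.1.** Given a function $f$ of the labels, let $g=\mathbb E[f\mid\theta]$. Take $A$ and $\delta$ from Lemma B.6, and $\bar g$ from Lemma B.5. Apply Lemma B.6 to $g-\bar g$, and then use Lemmas B.5 and B.3. Since $\operatorname{Var}f=\mathcal E_{\rm C}(f)+\operatorname{Var}g$, we obtain
$$\operatorname{Var}f\le\mathcal E_{\rm C}(f)+\int(g-\bar g)^2d\Pi\le CT_n\,\mathcal E_{\rm C}(f)+C\int_{L\ge\delta/2}(g-\bar g)^2d\Pi.\tag{14}$$
By Lemma B.2(c), the last term is at most $e^{-cn}\|f\|_\infty^2$. By (1), the same inequality holds with $n\mathcal E_{\rm M}$ in place of $\mathcal E_{\rm C}$. Lemma A.1(a) proves the theorem for both samplers. ∎

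**Proof of Corollary 3.2.** Let $\ell_z(\theta)=\prod_j\pi_{z_j}\varphi_{\mu_{z_j}}(X_j)$. Then
$$\frac{\Pi(z\mid\theta_0)}{\Pi(z)}=\frac{\ell_z(\theta_0)}{\int\ell_z\,d\lambda}\cdot\frac{Z}{e^{-U(\theta_0)}},$$
and the second factor is at most $e^\Delta$.

Consider the points $(1-1/n)\theta_0+\theta/n$, where $\theta\in\Omega$ has all weights at least $1/(2K)$. They form a set of prior mass at least $n^{-C}$. On this set,
$$\ell_z\ge(1-1/n)^ne^{-C\mathbb P_nH}\ell_z(\theta_0)\ge c\,\ell_z(\theta_0).$$
So the initial law is $n^Ce^\Delta$-warm, and Theorem 3.1 applies. ∎

**Proof of Corollary 3.3.** Translate so that $\nu_1=0$, and let $V'$ be the field $\dot\pi_k=0$, $\dot\mu_k=\mu_k$. Write $q_k(x)=\pi_k\varphi_{\mu_k}(x)/f_\theta(x)$ and
$$\mathsf m(x)=\sum_kq_k(x)\mu_k=\nabla\log(f_\theta/f_*)(x).$$
We have $\operatorname{div}\mathsf m=\sum_kq_k|\mu_k|^2-|\mathsf m|^2$. Gaussian integration by parts then gives the identity of [24]:
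$$V'\,{\rm KL}(f_*\|f_\theta)=\mathbb E_*\Big[\sum_kq_k(X)|\mu_k|^2-X\cdot\mathsf m(X)\Big]=\mathbb E_*|\mathsf m(X)|^2.$$
The right side is continuous in $\theta$ and vanishes only if $f_\theta=f_*$. By compactness and (2), $V'U\ge cn$ on $\{L\ge\delta/4\}$.

The field $V'$ points outward on $\partial\Theta$, so its boundary flux is nonnegative and (13) holds for $V'$. Apply (13) to the product of $g-\bar g$ and a cutoff that is $0$ on $\{L\le\delta/4\}$ and $1$ on $\{L\ge\delta/2\}$. This gives
$$\int_{L\ge\delta/2}(g-\bar g)^2d\Pi\le\frac Cn\Big(\int(g-\bar g)^2d\Pi+\mathcal D(g)\Big).$$
The last term in (14) can therefore be absorbed, and $\operatorname{Var}f\le CT_n\mathcal E_{\rm C}(f)$. With (1), this shows that the gap of $P$ is at least $c/T_n$. Theorem 4.1 shows that it is at most $C/T_n$.

Finally, the parameters with all weights at least $1/(2K)$ have posterior mass at least $e^{-Cn}$, by Lemma B.1. For these parameters,
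$$\Pi(z\mid\theta)\ge\prod_j\big(2KH(X_j)\big)^{-1}\ge e^{-Cn}.$$
So every point mass is $e^{Cn}$-warm. Lemma A.1(a), with $b=0$, completes the proof. ∎

### B.3 Proofs of Theorems in Section 4

**Proof of Theorem 4.1.** We construct a function $f$ with $\mathbb Ef=0$, $|f|\le1$, $\operatorname{Var}f\ge c$ and $\mathcal E_{\rm M}(f)\le C/(nT_n)$. The theorem then follows from (1) and Lemma A.1(b).

*Step 1: labels track parameters.* Let $t_k$ be the fraction of observations with label $k$. Let $\hat\tau_k$ be the fraction of those observations that lie in $E$, with $\hat\tau_k=0$ for an empty class.

If $K_0\ge2$, choose $\tau_0\in(\tau(\nu_2),\tau(\nu_1))$ and $\kappa\in(0,1)$ so that $|\tau(\nu_i)-\tau_0|\ge4\kappa$ for all $i$. By continuity, there is $\rho_0\in(0,1]$ such that $|\tau(\mu)-\tau_0|\le3\kappa$ implies $\rho(\mu)\ge\rho_0$. If $K_0=1$, set $\kappa=\rho_0=1$.

Put $\kappa'=\kappa/(12K)$, and fix a small $\delta'<p\rho_0^2$. Let $\mathcal G$ be the event that $L\le\delta'$ and, for all $k$,
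$$|t_k-\pi_k|\le\kappa'(\pi_k+\sigma),\qquad|t_k\hat\tau_k-\pi_k\tau(\mu_k)|\le\kappa'(\pi_k+\sigma).$$
Given $\theta$, both $nt_k$ and $nt_k\hat\tau_k$ are sums of independent Bernoulli variables. By (2) and (4), their means are $n\pi_k(1+O(L+\sigma))$ and $n\pi_k(\tau(\mu_k)+O(L+\sigma))$.

For small $\delta'$, Bernstein's inequality bounds each failure probability on $\{L\le\delta'\}$ by $2e^{-cn(\pi_k+\sigma)}$. With Lemma B.2(c), this gives $\Pi(\mathcal G^c)\le e^{-c\sqrt n}$. On $\mathcal G$,
$$\max(t_k,\pi_k)\ge\sigma\quad\Longrightarrow\quad\pi_k/2\le t_k\le2\pi_k\ \text{ and }\ |\hat\tau_k-\tau(\mu_k)|\le\kappa.\tag{15}$$

A component of weight below $p$ is a spare in every $\Omega_\iota$ that contains $\theta$. Integrate out the other coordinates in Lemma B.2(a). For every $\Psi\ge0$, this gives
$$\mathbb E\big[\Psi(\pi_1,\mu_1);\ \mathcal G,\ \pi_1<p\big]\le\frac CW\int_{\pi<p}\Psi\,e^{-c\pi\rho^2/\sigma}d\omega.\tag{16}$$

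*Step 2: the case $K>K_0\ge2$.* Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ below $\tau_0-\kappa$ and to $1$ above $\tau_0+\kappa$. Put $h(t)=0$ for $t\le\sigma$, and
$$h(t)=\frac{\int_\sigma^{\min(t,p/4)}s^{-\beta}ds}{\int_\sigma^{p/4}s^{-\beta}ds}\qquad\text{for }t>\sigma.$$
The denominator is $\asymp R_n$. Define $F_k=h(t_k)\psi(\hat\tau_k)$ and $f=F_1-F_2$. Then $|f|\le1$, and $\mathbb Ef=0$ by symmetry.

Take the core with $\iota(i)=i$ and $A=1$. By (15), $f=1$ on its intersection with $\mathcal G$. Lemma B.2(b) therefore gives $\operatorname{Var}f\ge c$.

A step of $P_{\rm M}$ changes $F_1$ only by adding an observation to class $1$ or removing one from it. By reversibility, these two kinds of move contribute equally to the Dirichlet form. So $\mathcal E_{\rm M}(F_1)\le\mathbb EY$, where
$$Y=\frac1n\sum_{j:z_j=1}\big(F_1-F_1^{(-j)}\big)^2\le1$$
and $F_1^{(-j)}$ is computed after removing observation $j$ from the class.

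If $t_1\le\sigma$, then $Y=0$. Otherwise a removal has two effects.

- It changes $h(t_1)$ by at most $Ct_1^{-\beta}/(nR_n)$, and only if $t_1\le p/3$. On $\mathcal G$, this implies $\pi_1<p$.
- It changes $\psi(\hat\tau_1)$ by at most $C/(nt_1)$, and only if $|\hat\tau_1-\tau_0|\le2\kappa$. On $\mathcal G$, this implies $\rho(\mu_1)\ge\rho_0$, and hence $\pi_1\le\delta'/\rho_0^2<p$.

Consequently, on $\mathcal G$,
$$n^2Y\le C\,\mathbf 1\{\sigma/2\le\pi_1<p\}\Big[\frac{\pi_1^{1-2\beta}}{R_n^2}+\mathbf 1\{\rho(\mu_1)\ge\rho_0\}\frac{h(2\pi_1)^2}{\pi_1}\Big].\tag{17}$$

By (16) and (7), the first term contributes at most
$$\frac{C\sigma^{d/2}}{WR_n^2}\int_{\sigma/2}^p\pi^{-\beta}d\pi\le\frac C{I(\beta)R_n}.$$
For the second term, use $h(2\pi)\le C\sigma^{1-\beta}(\pi/\sigma)^{1+|\beta|}/R_n$ for $\pi\ge\sigma/2$. Its contribution is at most
$$\frac{C\sigma^{2-2\beta}}{WR_n^2}\int_{\sigma/2}^\infty\Big(\frac\pi\sigma\Big)^{2+2|\beta|}\pi^{\alpha-2}e^{-c\pi/\sigma}d\pi\le\frac{C\sigma^{1-\beta}}{I(\beta)R_n^2}\le\frac C{I(\beta)R_n},$$
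where the last step uses $\sigma^{1-\beta}\le CI(1-\beta)$.

The event $\mathcal G^c$ contributes at most $e^{-c\sqrt n}$ to $\mathbb EY$. Hence $\mathcal E_{\rm M}(F_k)\le C/(nT_n)$ for every $k$, and the same bound holds for $f$.

*Step 3: the case $K>K_0=1$.* Let $F_k=h_0(t_k)$, where $h_0:[0,1]\to[0,1]$ is Lipschitz, equal to $0$ on $[0,p/8]$ and to $1$ on $[p/4,1]$. Again put $f=F_1-F_2$.

On $\mathcal G$ we have $n^2Y\le C\,\mathbf 1\{p/16\le\pi_1<p\}$. So (16) and (7) give
$$\mathcal E_{\rm M}(F_k)\le\frac C{n^2I(\beta)}=\frac C{nT_n}.$$
The part of the core with leader $1$ in which $\pi_2\le p/32$ has posterior mass at least $c$. On its intersection with $\mathcal G$ we have $f=1$. Thus $\operatorname{Var}f\ge c$.

*Step 4: the case $K=K_0\ge2$.* Use the function $f$ of Step 2, whose variance is again at least $c$. On $\{L\le\delta'\}$ every component is a leader, so all weights are at least $p$. Step 1 then gives $\Pi(\mathcal G^c)\le e^{-cn}$, and (17) gives $Y=0$ on $\mathcal G$. Hence $n\mathcal E_{\rm M}(f)\le e^{-cn}$. ∎

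### B.4 Proofs of Theorems in Section 5

**Proof of Theorem 5.1.** Functions of the partition are exactly the functions of $z$ that are invariant under relabelling, and both samplers preserve this class. Symmetrizing an initial law preserves its warmness and does not change the law of the partition at any time. We may therefore use Lemma A.1 within this class.

*Upper bounds.* For $\beta>0$, apply Theorem 3.1. For $\beta<0$, we have $W\asymp\sigma^\alpha$. Let $a=A\sigma$, and consider the coordinate products
$$\mathcal B_\iota=\{|\xi|\le a\}\times\big((0,a]\times\Theta\big)^m.$$
By Lemma B.2(a), Lemma B.2(c) and (7), the posterior mass outside their union is at most
$$C(e^{-cA}+A^\beta)+e^{-cn},$$
with $c$ and $C$ independent of $A$. Fix $A$ so that this is at most $\varepsilon^2/64$.

By (8) and tensorization, as in Step 1 of Lemma B.5, each $\mathcal B_\iota$ has Poincaré constant at most $C\sigma$. If $f$ is invariant, then $g=\mathbb E[f\mid\theta]$ has the same mean on every $\mathcal B_\iota$. Thus
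$$\operatorname{Var}g\le C\sigma\mathcal D(g)+\frac{\varepsilon^2}{16}\|f\|_\infty^2,$$
and Lemma B.3 gives
$$\operatorname{Var}f\le C\sqrt n\,\mathcal E_{\rm C}(f)+\frac{\varepsilon^2}{16}\|f\|_\infty^2.$$
Lemma A.1(a) and (1) now give $t_{\rm part}(\varepsilon)\le C\sqrt n$.

*Lower bounds.* In each case we give an invariant function $f$ with values in $[0,K]$, and two subsets of a core with $A=3$. Each subset has posterior mass at least $c$ by Lemma B.2(b). On their intersections with $\mathcal G$, the values of $f$ differ by at least $1/2$. Hence $\operatorname{Var}f\ge c$.

- For $\beta<0$, take $f=\sum_k\min(1,t_k/\sigma)$. A removal changes the $k$th term by at most $1/(n\sigma)$, and only if $t_k\le2\sigma$. So $n\mathcal E_{\rm M}(f)\le C\sigma$. In the first subset all spare weights are at most $\sigma/(10K)$. In the second they all lie in $[2\sigma,3\sigma]$.
- For $\beta>0$ and $K_0\ge2$, take $f=\sum_kF_k$, with $F_k$ from Step 2 of Appendix B.3. Then $n\mathcal E_{\rm M}(f)\le C/T_n$. In both subsets all spare weights lie in $[p/2,p]$. All spares are near $\nu_1$ in the first subset and near $\nu_2$ in the second.
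- For $\beta>0$ and $K_0=1$, take $f=\sum_kF_k$, with $F_k$ from Step 3 of Appendix B.3. Again $n\mathcal E_{\rm M}(f)\le C/T_n$. In the first subset all spare weights lie in $[p/2,p]$. In the second they are all at most $p/32$.

Apply (1) and Lemma A.1(b) to $(f-\mathbb Ef)/K$, which is a function of the partition. For sufficiently small $\varepsilon$, this gives $t_{\rm part}(\varepsilon)\ge c\sqrt n$ when $\beta<0$, and $t_{\rm part}(\varepsilon)\ge cT_n$ when $\beta>0$. ∎
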